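# The Price of Confidence in Leverage Score Feature Selection for the $k$-means Clustering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how reliably leverage score sampling selects features for $k$-means clustering, for $k\ge3$. Suppose that an arbitrary $\gamma$-approximate $k$-means algorithm is run on the sampled features. As the sample grows, the worst-case probability of obtaining a $\rho$-approximate partition tends to $\exp(-\gamma/(\rho-1))$ if $\rho>1+\gamma$, and it is zero if $\rho<1+\gamma$. In particular, the factor $1+(1+\epsilon)\gamma$ of Boutsidis, Mahoney, and Drineas holds with probability $0.36$, but for $\epsilon\le0.44$ no sample size gives the stated probability $0.5$.

We then consider every selection rule that sees only the best rank-$k$ approximation of the data and the Gram matrix of the points. To guarantee the same factor for every $\gamma$ with probability $1-\delta$, such a rule needs $\tilde\Omega(k(1+1/\epsilon)^{1/\delta})$ features, provided that $\epsilon\le1$ and $(1+1/\epsilon)^{1/\delta-2}>9$. Leverage score sampling with a random sample size and heavy-tailed rescaling matches this bound up to logarithmic factors.

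## 1 Introduction

Feature selection replaces a high-dimensional dataset by a few of its own coordinates, suitably rescaled. For $k$-means clustering, its worst-case analysis began with the work of Boutsidis, Mahoney, and Drineas [2]. Their method samples features according to leverage scores, which depend only on the top $k$ right singular vectors of the data. Their main theorem states that, with probability $0.5$, a $\gamma$-approximate clustering of the sample is a $(1+(1+\epsilon)\gamma)$-approximate clustering of the input.

A later version [3] gives the weaker factor $3+\epsilon$ for $\gamma=1$, and this is the figure recorded for the method in subsequent work [4]. Two questions remain. What is the true accuracy of leverage score sampling? And how much better can one do with the same information, using any sampling scheme and any rescaling?

We answer the first question exactly in the limit of large samples, and the second up to logarithmic factors for the guarantee of [2] at high confidence. The obstruction in both cases is the failure probability $\delta$. Most sampling bounds pay a factor $\log(1/\delta)$ or $1/\delta$ for confidence. Here $1/\delta$ appears in the *exponent*. For example, as $\epsilon\to0$, the guarantee of [2] at confidence $0.9$ costs $\tilde\Theta(k/\epsilon^{10})$ features. (A tilde hides factors polylogarithmic in the bound itself.)

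We use the matrix formulation of the objective.

**Definition 1** [THE $k$-MEANS OBJECTIVE] *The rows of $A\in\mathbb R^{n\times d}$ are points and its columns are features. A partition of the points into $k$ nonempty clusters is represented by the $n\times k$ matrix $X$ whose columns are the normalized indicator vectors of the clusters. Its cost is*
$$F(X)=\|A-XX^TA\|_F^2 .$$
*We write $X_{opt}$ for a minimizer and $F_{opt}$ for the minimum.*

## 2 The selection rules and the quality-of-clustering results

We describe a selection by a vector $w\in\mathbb R^d_{\ge0}$. Feature $j$ is kept if $w_j>0$, and it is then multiplied by $\sqrt{w_j}$. With $W=\operatorname{diag}(w)$, the cost on the selected features is $F_w(X)=\|(A-XX^TA)W^{1/2}\|_F^2$.

**Definition 2** [ACCURATE SELECTION] *Let $\gamma\ge1$. The vector $w$ is $(\gamma,\rho)$-accurate for $A$ if every $X$ with $F_w(X)\le\gamma\min_{X'}F_w(X')$ satisfies $F(X)\le\rho F_{opt}$.*

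Let $V\in\mathbb R^{d\times k}$ hold the top $k$ right singular vectors of $A$, and let $V_{(j)}$ be its $j$-th row. Put $A_k=AVV^T$. The leverage scores $p_j=\|V_{(j)}\|_2^2/k$ form a probability distribution $p$ on the features.

> **Input:** the matrix $V$ and a sample size $r$.
>
> 1. Start with $w=0$.
> 2. For $i=1,\dots,r$ independently, draw $J_i$ from $p$ and add $1/(rp_{J_i})$ to $w_{J_i}$.
>
> **Output:** $w$.

Algorithm 1: The leverage score sampling method of [2].

Let $P_r(\gamma,\rho)$ be the infimum, over matrices $A$ of all sizes, of the probability that Algorithm 1 is $(\gamma,\rho)$-accurate for $A$.

**Theorem 1** *Fix $k\ge3$ and $\gamma\ge1$.*

1. *If $\rho<1+\gamma$, then $P_r(\gamma,\rho)=0$ for every $r$.*
2. *If $\rho>1+\gamma$, then $P_r(\gamma,\rho)\le e^{-\gamma/(\rho-1)}$ for every $r$.*
3. *If $\rho>1+\gamma$, then $\lim_{r\to\infty}P_r(\gamma,\rho)=e^{-\gamma/(\rho-1)}$. Moreover, for $\epsilon\in(0,1)$ and $r\ge Ck\ln k/\epsilon^2$, where $C$ is an absolute constant, $P_r(\gamma,1+(1+\epsilon)\gamma)\ge0.36$.*

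Since $e^{-1/(1+\epsilon)}<0.5$ for $\epsilon\le0.44$, part 2 shows that Theorem 1 of [2] is false as stated. For $\gamma=1$ the counterexample does not depend on how ties are broken. Part 3 shows that the statement becomes true when $0.5$ is replaced by $0.36$. The limiting constant as $\epsilon\to0$ is $1/e$.

A larger sample therefore cannot make Algorithm 1 reliable. We next allow much more general rules.

**Definition 3** [RESIDUAL-OBLIVIOUS RULE] *A randomized selection rule is residual-oblivious if the distribution of $w$ depends on $A$ only through $A_k$ and $AA^T$. It has budget $r$ if $w$ has at most $r$ nonzero entries on every input, whatever $n$ and $d$ are.*

Such a rule may use dependent samples and biased weights. It knows the span of $V$, all singular values, all pairwise distances, and hence the optimal clustering. It does not know how the residual $A-A_k$ is spread over the features. Our proof of Theorem 1(1) covers every residual-oblivious rule with a finite budget, so none of them can guarantee a factor below $1+\gamma$.

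For the next two theorems, put
$$\Lambda=1+1/\epsilon,\qquad L=\ln\big(\Lambda^{1/\delta}\big).$$

**Theorem 2** *Let $k\ge3$, $\epsilon>0$, and $\delta\in(0,1/2)$ satisfy $\Lambda^{1/\delta-2}>9$. Suppose that a residual-oblivious rule with budget $r$ has one of the following properties.*

1. *For some $\gamma\ge1$, it is $(\gamma,(1+\epsilon)\gamma)$-accurate with probability at least $1-\delta$ on every $A$.*
2. *For each $\gamma\ge1$, it is $(\gamma,1+(1+\epsilon)\gamma)$-accurate with probability at least $1-\delta$ on every $A$.*

*Then, for an absolute constant $c>0$,*
$$r\ \ge\ \frac{c}{(1+\epsilon)^2}\Big(\frac{\delta}{L}\Big)^6\,k\,\Lambda^{1/\delta}. \tag{1}$$

The hard inputs have only $k+1$ points. Property 2 is the guarantee of [2]. Property 1 shows that even with an exact $k$-means solver, and for any constant factor $\rho$, the budget must grow exponentially in $1/\delta$.

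Algorithm 2 attains the bound for property 2 using only the leverage scores. Its parameters are
$$\delta_0=\frac{\delta L}{L+1},\quad \zeta=\frac{\delta-\delta_0}{5},\quad \xi_0=e^{-L-1},$$
$$\Gamma=64(L+2)e^{L+1},\quad N_0=3k\Gamma\Big(\ln k+\frac1\zeta\Big),\quad R=\frac{2N_0}{\zeta}.$$

> **Input:** the matrix $V$, $\epsilon\in(0,1]$, and $\delta\in(0,1/2]$.
>
> 1. Draw $N$ with $\Pr[N=i]=R^i/(R+1)^{i+1}$ for $i\ge0$. If $N=0$ or $N>(R+1)\ln(1/\zeta)$, return the first feature and stop.
> 2. Start with $w=0$. For $i=1,\dots,N$ independently:
>    - draw $J_i$ from $p$ and, independently, $\xi_i$ uniformly from $(0,1)$;
>    - set $U_i=\delta_0\max\{\xi_i,\xi_0\}^{\delta_0-1}$ and add $U_i/(Np_{J_i})$ to $w_{J_i}$.
>
> **Output:** $w$.

Algorithm 2: Leverage score sampling with truncated Pareto rescaling.

**Theorem 3** *Let $k\ge1$, $\epsilon\in(0,1]$, and $\delta\in(0,1/2]$. Algorithm 2 is residual-oblivious and has budget $O\big(L^6\,k\ln(2k)\,\Lambda^{1/\delta}\big)$. For every $A$, with probability at least $1-\delta$, it is $(\gamma,1+(1+\epsilon)\gamma)$-accurate for all $\gamma\ge1$ simultaneously.*

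When $\epsilon\le1$ we have $1/\delta\le L/\ln2$. So, where both theorems apply, the optimal budget for property 2 is $\tilde\Theta\big(k(1+1/\epsilon)^{1/\delta}\big)$.

## 3 Related work

The closest results are those of [2] and [3]. Step (19) in the proof of [2] treats $(V_k^TSD)^+(V_k^TSD)$ as an identity matrix, although it is an $r\times r$ projector of rank $k$. Theorem 1(2) shows that no repair can recover the stated probability. The analysis in [3] controls the sampled residual by Markov's inequality and obtains $3+\epsilon$ with constant probability from $O(k\log k/\epsilon^2)$ features. Theorem 1(3) obtains $2+\epsilon$ from the same number of features when $V$ is computed exactly. We know of no earlier counterexample to the statement of [2], and of no earlier lower bound of the form (1).

Other methods inspect the columns of the residual. Boutsidis and Magdon-Ismail [1] give deterministic selections. Cohen, Elder, Musco, Musco, and Persu [4] achieve the factor $(1+\epsilon)\gamma$ by adding residual column norms to the leverage scores, and they also achieve it deterministically with $O(k/\epsilon^2)$ features. Together with [4], Theorem 2 shows that access to the residual columns gives an exponential saving in terms of $1/\delta$. Clustering several independent samples and keeping the best result also reads the residual, so our lower bounds do not apply to that procedure.

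Our upper bounds use the decomposition $A=A_k+(A-A_k)$ of Drineas et al. [5], and they expand the sampled cost term by term as in [4].

### 3.1 Connections with sums of nonnegative random variables

The sampled cost of $X_{opt}$ is an average of nonnegative random variables with no bound on their variance. Feige [7] studied how often such an average stays near or below its mean. We use the following sharp inequality of Fu et al. [8, Theorem 1.1], which builds on work of Vlassis and Thomas [14]; see also [11]. If $Y_1,\dots,Y_r\ge0$ are independent with means at most one, then
$$\Pr\Big[\sum_iY_i<t\Big]\ge(1-1/t)^r\qquad\text{for all }t\ge r+1. \tag{2}$$
Only Theorem 1(3) depends on (2). Our counterexample realizes the known extremal two-point distribution for (2) inside a clustering instance.

Theorems 2 and 3 both rest on a classical identity for Lévy processes with one-sided jumps [9, Chapter 8], which we reprove as Lemma 4. Averaging over logarithmic scales in the lower bound is suggested by Spitzer's identity [12]. The Pareto weights are suggested by the series representation of stable laws [10], together with the fact that a centered $\alpha$-stable law with only positive jumps, $1<\alpha<2$, is positive with probability $1-1/\alpha$ [15].

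## 4 The proof of Theorem 1

### 4.1 Notation

Write $T=A-A_k$. Then $TV=0$. Also $\|T\|_F^2\le F_{opt}$, because $XX^TA$ has rank at most $k$. The $j$-th column of a matrix $B$ is $B^{(j)}$, and $\|v\|_w^2=\sum_jw_jv_j^2$. All our hard instances satisfy $\sigma_k(A)>\sigma_{k+1}(A)$, so $A_k$ is unambiguous.

Every lower bound below uses the following observation.

**Observation.** *Suppose that every clustering other than $X^*$ costs more than $\rho F_{opt}$, and that some $X'\ne X^*$ has $F_w(X')\le\gamma F_w(X^*)$. Then $w$ is not $(\gamma,\rho)$-accurate.*

Indeed, the minimizer of $F_w$ among the clusterings other than $X^*$ is then $\gamma$-approximate for $F_w$. If $\gamma=1$ and the inequality is strict, then every minimizer of $F_w$ costs more than $\rho F_{opt}$.

### 4.2 Two preliminary lemmas and sufficient conditions

**Lemma 1** *Let $\lambda>\eta>0$. Suppose that $V^TWV\succeq\lambda I$ and $\|TWV\|_F\le\eta\sqrt{F_{opt}}$. Then, for every $\gamma\ge1$, every $X$ that is $\gamma$-approximate for $F_w$ satisfies*
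$$F(X)\le F_{opt}+\gamma\,\frac{F_w(X_{opt})+\eta F_{opt}}{\lambda-\eta}.$$

*Proof:* Let $\Pi=I-XX^T$, $G=\Pi AV$, and $h=\|G\|_F^2$. Then $\Pi A=GV^T+\Pi T$, so $F(X)=h+\|\Pi T\|_F^2\le h+F_{opt}$. Expanding the sampled cost gives
$$
\begin{aligned}
F_w(X)&=\operatorname{tr}(GV^TWVG^T)+2\operatorname{tr}(\Pi TWVG^T)+\|\Pi TW^{1/2}\|_F^2\\
&\ge\lambda h-2\eta\sqrt{hF_{opt}}\ \ge\ (\lambda-\eta)h-\eta F_{opt}.
\end{aligned}
$$
Now use $F_w(X)\le\gamma F_w(X_{opt})$ and $\gamma\ge1$. $\diamond$

**Lemma 2** *Let $J_1,\dots,J_N$ be i.i.d. with distribution $p$. Let $U_1,\dots,U_N\ge0$ be i.i.d. and independent of them, with mean $\mu\le1$ and second moment at most $M$, where $M\ge1$. Put $w=\frac1N\sum_iU_ie_{J_i}/p_{J_i}$. For $\eta\in(0,1]$, the inequalities*
$$V^TWV\succeq(\mu-\eta)I,\qquad\|TWV\|_F\le\eta\sqrt{F_{opt}}$$
*both hold, except with probability at most $k\exp\big(-\frac{N\eta^2}{3kM}\big)+\frac{kM}{N\eta^2}$.*

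*Proof:* We use the matrix Bernstein inequality [13, Theorem 1.4]. If $B_i$ are independent, centered, symmetric $k\times k$ matrices with $B_i\preceq I$ and $\|\sum_i\mathbf EB_i^2\|_2\le v$, then
$$\Pr\Big[\lambda_{\max}\Big(\sum_iB_i\Big)\ge t\Big]\le k\exp\Big(-\frac{t^2}{2v+2t/3}\Big).$$
The matrices $G_i=U_iV_{(J_i)}^TV_{(J_i)}/p_{J_i}$ are positive semidefinite, with $\mathbf EG_i=\mu I$ and $\mathbf EG_i^2\preceq kMI$. Taking $B_i=\mu I-G_i$, $v=NkM$, and $t=N\eta$ gives the first error term.

For the second we use the variance calculation of [6]. The matrix $TWV$ is an average of $N$ independent matrices with mean $\mu TV=0$. Hence
$$\mathbf E\|TWV\|_F^2\le\frac MN\sum_{j:\,p_j>0}\frac{\|T^{(j)}\|_2^2\,\|V_{(j)}\|_2^2}{p_j}\le\frac{kM}{N}F_{opt},$$
and Markov's inequality applies. $\diamond$

For $w$ as in Lemma 2 we also have
$$F_w(X_{opt})=\frac1N\sum_{i=1}^NU_iY_i,\qquad Y_i=\frac{\|(I-X_{opt}X_{opt}^T)A^{(J_i)}\|_2^2}{p_{J_i}},\qquad\mathbf EY_i\le F_{opt}. \tag{3}$$

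### 4.3 A family of hard matrices

Our instances consist of $k-1$ isolated points and one cloud. If the selection exaggerates one direction of the cloud, it becomes attractive to split the cloud and merge two isolated points.

Fix $k\ge3$, $m\ge1$, $\beta>1$, and orthonormal vectors $v_1,\dots,v_k,t_1,\dots,t_m\in\mathbb R^d$. Let $n'$ be the smallest power of two exceeding $m$. From a Hadamard matrix, take $\chi_1,\dots,\chi_m\in\{\pm1\}^{n'}$ orthogonal to each other and to the all-ones vector. The rows of $A$ are
$$\beta v_1,\dots,\beta v_{k-1}\qquad\text{and}\qquad\beta v_k+\frac1{\sqrt{mn'}}\sum_{i=1}^m\chi_i(\ell)\,t_i\quad(\ell=1,\dots,n'). \tag{4}$$

**Lemma 3** *The matrix (4) has the following properties.*

1. *Its top $k$ right singular vectors span $v_1,\dots,v_k$. Neither $A_k$ nor $AA^T$ depends on $t_1,\dots,t_m$.*
2. *Let $\rho<\beta^2+\max\{0,1-k/m\}$. If some $b<b'\le k-1$ and $i\le m$ satisfy*
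$$\frac{\beta^2}{2}\|v_b-v_{b'}\|_w^2\le\frac\gamma m\|t_i\|_w^2, \tag{5}$$
*then $w$ is not $(\gamma,\rho)$-accurate.*

*Proof:* Formula (4) displays an SVD. The singular values are $\beta$ for $v_1,\dots,v_{k-1}$, then $\beta\sqrt{n'}$ for $v_k$, and $1/\sqrt m<\beta$ for each $t_i$. The left singular vectors do not involve the $t_i$. This proves part 1.

Let $X^*$ consist of the $k-1$ singletons and the cloud. Orthogonality of the $\chi_i$ gives $F(X^*)=1$ and $F_w(X^*)=\frac1m\sum_i\|t_i\|_w^2$.

Any other clustering joins two points whose rows in $A_k$ are at squared distance $2\beta^2$. Its cost on $A_k$ is therefore at least $\beta^2$. Its cost on $T$ is at least $\max\{0,1-k/m\}$, since $T$ has $m$ singular values equal to $1/\sqrt m$. These two costs add. Thus $F_{opt}=1$, and every clustering other than $X^*$ costs more than $\rho$.

Let $X'$ merge the points $b$ and $b'$ and split the cloud according to the sign of $\chi_i$. It has $k$ clusters, and
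$$F_w(X')=\frac{\beta^2}2\|v_b-v_{b'}\|_w^2+\frac1m\sum_{i'\ne i}\|t_{i'}\|_w^2\le\gamma F_w(X^*)$$
by (5). The Observation completes the proof. $\diamond$

### 4.4 The proof of parts 2 and 3

Write $\rho=1+\gamma x$ with $x>1$.

*Part 2.* Fix $x'>x$ and $\beta^2\in(\gamma x,\gamma x')$. Choose $m$ so large that $\beta^2+1-k/m>\rho$.

Let $d$ be a large power of two, and group the features into $d/2$ pairs. Doubling the entries of a Hadamard matrix gives orthonormal vectors $f_1,\dots,f_k$ that have entries $\pm1/\sqrt d$ and are constant on each pair. Set
$$v_1=\frac{f_1+f_2}{\sqrt2},\qquad v_2=\frac{f_1-f_2}{\sqrt2},\qquad v_b=f_b\quad(b\ge3).$$
Let $D=\lfloor d/(2mrx')\rfloor$. Give each $t_i$ its own $D$ pairs. On each of these its entries are $(1,-1)/\sqrt{2D}$, and elsewhere they are zero. The vectors $v_b$ and $t_i$ are orthonormal, so they define a matrix (4).

Every leverage score of this matrix is $1/d$, so each draw adds $d/r$ to one coordinate of $w$. In every outcome,
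$$\tfrac12\|v_1-v_2\|_w^2=\|f_2\|_w^2=1.$$
If some draw lands in the support of $t_i$, then
$$\frac\gamma m\|t_i\|_w^2\ge\frac{\gamma d}{2Dmr}\ge\gamma x'>\beta^2,$$
so (5) holds strictly. Success thus requires all $r$ draws to miss $2Dm$ features, which has probability $(1-2Dm/d)^r$. Letting $d\to\infty$ and then $x'\downarrow x$ gives
$$P_r(\gamma,\rho)\le\Big(1-\frac1{rx}\Big)^r\le e^{-1/x}.$$

*Part 3.* Take $\eta>0$ small enough that $y=(1-2\eta)x-\eta>1$, and let $r\ge1/(y-1)$. Apply (3) with $U_i=1$ and $N=r$. By (2), we have $F_w(X_{opt})\le yF_{opt}$ with probability at least $(1-1/(ry))^r$. (This is immediate if $F_{opt}=0$.)

If the conclusions of Lemma 2 also hold, then Lemma 1 gives the factor $1+\gamma(y+\eta)/(1-2\eta)=\rho$. Therefore
$$P_r(\gamma,\rho)\ge\Big(1-\frac1{ry}\Big)^r-ke^{-r\eta^2/(3k)}-\frac k{r\eta^2}. \tag{6}$$
Let $r\to\infty$ and then $\eta\to0$. Together with part 2, this proves the limit.

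For $x=1+\epsilon$, take $\eta=\epsilon/10$, so that $y\ge1+\epsilon/2$. When $r\ge2/\epsilon$, the first term of (6) is at least $(r/(r+1))^r>1/e$. The other two terms total less than $0.007$ when $r\ge Ck\ln k/\epsilon^2$. This gives the bound $0.36$. $\diamond$

### 4.5 The proof of part 1

We prove the claim for every residual-oblivious rule with budget $r$. Let $n=k+1\ge4$. A clustering then merges one pair $\{i,i'\}$, at cost $\|A^T(e_i-e_{i'})\|_2^2/2$.

Put $z=(e_3-e_4)/\sqrt2$ and $z'=(e_3+e_4)/\sqrt2$. For a small angle $\alpha>0$, choose an orthonormal basis $y_1,\dots,y_{k+1}$ of $\mathbb R^n$ with
$$y_1=z\sin\alpha+z'\cos\alpha,\qquad y_k=\frac{e_1-e_2}{\sqrt2},\qquad y_{k+1}=z\cos\alpha-z'\sin\alpha .$$
Let $D\ge k$ be a power of two and let $d=2D$. Take orthonormal $f_1,\dots,f_k\in\mathbb R^d$ with entries $\pm1/\sqrt D$ in the first $D$ coordinates and zeros in the others. For $j>D$, define
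$$A=\frac{\sqrt\gamma}{\sin\alpha}\sum_{i<k}y_if_i^T+y_kf_k^T+\cos\alpha\;y_{k+1}e_j^T .$$
This is an SVD, and neither $A_k$ nor $AA^T$ depends on $j$. We may therefore choose $j$ with $\Pr[w_j>0]\le r/D$.

Merging $\{1,2\}$ costs $1$, and merging $\{3,4\}$ costs $\gamma+\cos^4\alpha$. For any other pair, $(e_i-e_{i'})/\sqrt2$ has squared distance at least $1/2$ from $\operatorname{span}\{y_k,z\}$. This plane is the limit of $\operatorname{span}\{y_k,y_{k+1}\}$ as $\alpha\to0$, so the cost of such a pair tends to infinity. For small $\alpha$, then, $F_{opt}=1$ and every pair other than $\{1,2\}$ costs more than $\rho$.

If $w_j=0$, the sampled cost of merging $\{3,4\}$ is $\gamma\|f_1\|_w^2=\gamma\|f_k\|_w^2$. This is $\gamma$ times the sampled cost of merging $\{1,2\}$. By the Observation, the success probability is at most $r/D$, and $D$ is arbitrarily large. $\diamond$

## 5 The proofs of Theorems 2 and 3

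### 5.1 A preliminary lemma

For $z\ge0$, let $g(z)=e^{-z}-1+z$. This function is convex and increasing, with $g(0)=0$, $g(1)>1/3$, and $g(2)>1$. The ratio $g(z)/z^2=\int_0^1(1-t)e^{-tz}\,dt$ decreases from $1/2$. Thus
$$g(z)\le\frac{z^2}2\ \ (z\ge0),\qquad g(z)\ge\frac{z^2}3\ \ (z\le1),\qquad g(z)\ge\frac{z^2}4\ \ (z\le2). \tag{7}$$
We also have
$$0\le g(z)-\tfrac12zg'(z)\le z^3/12, \tag{8}$$
because the middle expression and its derivative vanish at zero, and its second derivative is $ze^{-z}/2$.

**Lemma 4** (classical; see [9]) *Let $(Z_t)$ be a compound Poisson process with finite jump measure $\nu$ on $(0,\infty)$. Let $\tau$ be an independent exponential variable of mean one. For $c>0$, put*
$$\psi(\lambda)=c\lambda-\int(1-e^{-\lambda z})\,\nu(dz).$$
*There is a unique $\theta>0$ with $\psi(\theta)=1$, and*
$$\Pr[Z_\tau<c\tau]=\frac1{\theta\psi'(\theta)}.$$

*Proof:* The function $\psi$ is convex, vanishes at zero, and tends to infinity. So $\theta$ exists, is unique, and has $\psi'(\theta)>0$.

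Let $H_t=ct-Z_t$, so that $\mathbf Ee^{\lambda H_t}=e^{t\psi(\lambda)}$. For $y>0$, let $\tau_y$ be the first time that $H_t\ge y$. Since $H$ has no upward jumps, $H_{\tau_y}=y$ whenever $\tau_y<\infty$. The martingale $e^{\theta H_t-t}$ is bounded up to time $\tau_y$, so optional stopping gives $\Pr[\tau_y<\tau]=\mathbf Ee^{-\tau_y}=e^{-\theta y}$.

By the strong Markov property and the memorylessness of $\tau$, we get $\Pr[H_\tau>y]=\pi e^{-\theta y}$, where $\pi=\Pr[H_\tau>0]$. Hence, for $0<\lambda<\theta$,
$$\frac1{1-\psi(\lambda)}=\mathbf Ee^{\lambda H_\tau}=\frac{\pi\theta}{\theta-\lambda}+\mathbf E\big[e^{\lambda H_\tau};\,H_\tau\le0\big].$$
The last term lies in $[0,1]$. Multiplying by $\theta-\lambda$ and letting $\lambda\uparrow\theta$ gives $1/\psi'(\theta)=\pi\theta$. $\diamond$

### 5.2 The proof of Theorem 3

Since $L>1$ and $1/\delta\le L/\ln2$, we have $1/\zeta=O(L^2)$. The budget $(R+1)\ln(1/\zeta)$ is therefore $O(L^6k\ln(2k)e^L)$, as claimed.

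For the analysis, generate $N$ as the number of arrivals of a rate-$R$ Poisson process before an independent exponential time $\tau$ of mean one. This gives the required geometric distribution. We analyze step 2 without the cutoff in step 1, and count the cutoff as a failure.

**The sampled cost of the optimum.** Let $\hat U_i=\delta_0\xi_i^{\delta_0-1}$. Then $\hat U_i\ge U_i$ and $\mathbf E\hat U_i=1$. With $Y_i$ as in (3), we claim that
$$\Pr\Big[\sum_{i\le N}\hat U_iY_i>R\tau F_{opt}\Big]\le\delta_0. \tag{9}$$
We may assume $\mathbf EY_1>0$. Apply Lemma 4 to the process with rate $R$ and jumps $\hat U_iY_i$, taking $c=R\,\mathbf EY_1\le RF_{opt}$. Then
$$\psi(\lambda)=R\,\mathbf E\,G(\lambda\delta_0Y_1),\qquad\text{where }G(z)=\int_0^1g(z\xi^{\delta_0-1})\,d\xi .$$
Put $\alpha=1/(1-\delta_0)$. The substitution $\xi=z^\alpha s$ gives
$$\frac{G(z)}{z^\alpha}=\int_0^{z^{-\alpha}}g(s^{\delta_0-1})\,ds,$$
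which is nonincreasing in $z$. So $\psi(\lambda)/\lambda^\alpha$ is nonincreasing, and $\theta\psi'(\theta)\le\alpha\psi(\theta)=\alpha$. Lemma 4 now gives $\Pr[Z_\tau<c\tau]\ge1-\delta_0$, which proves (9).

**The moments of the weights.** Let $\eta=\delta_0/(4\Lambda)$. Using $\xi_0^{\delta_0}=1/\Lambda$ and $\delta_0\le1/2$, we obtain
$$\mu=\mathbf EU_i=1-\frac{1-\delta_0}\Lambda=\frac1{1+\epsilon}+4\eta,$$
$$\mathbf EU_i^2=\delta_0^2\Big(\xi_0^{2\delta_0-1}+\int_{\xi_0}^1\xi^{2\delta_0-1}\frac{d\xi}\xi\Big)\le\delta_0^2\,\xi_0^{2\delta_0-1}(L+2)=\frac{\eta^2\Gamma}4 .$$
Set $M=\eta^2\Gamma$. Then $M\ge4\,\mathbf EU_i^2\ge4\mu^2\ge1$, so $M$ is admissible in Lemma 2, and $1/\eta^2\le\Gamma$.

**The failure events.** We exclude five events.

1. The event in (9), which has probability at most $\delta_0$.
2. The event $N>(R+1)\ln(1/\zeta)$, which has probability at most $\zeta$.
3. The event $\tau<\zeta$, which has probability at most $\zeta$.
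4. The event that $\tau\ge\zeta$ and $N<R\tau/(1+\eta)$. Given $\tau$, the variable $N$ is Poisson with mean $R\tau\ge2N_0$. Chebyshev's inequality bounds the probability by $4/(2N_0\eta^2)\le2\Gamma/N_0\le\zeta$.
5. The event that $N\ge N_0$ and a conclusion of Lemma 2 fails. Conditioning on $N$ bounds its probability by $ke^{-N_0/(3k\Gamma)}+k\Gamma/N_0\le2\zeta$.

Their total probability is at most $\delta_0+5\zeta=\delta$. Outside them, $N\ge R\tau/(1+\eta)\ge N_0$, and (3) gives $F_w(X_{opt})\le(1+\eta)F_{opt}$. Lemma 1 with $\lambda=\mu-\eta$ then gives, for all $\gamma\ge1$, the factor
$$1+\gamma\,\frac{1+2\eta}{(1+\epsilon)^{-1}+2\eta}\le1+(1+\epsilon)\gamma. \qquad\diamond$$

### 5.3 A residual distribution that defeats every sparse weighting

The next lemma is the core of the lower bound. Its variables $Y_j$ will describe how the residual is spread over the features. Each is a sum of two Poisson terms. The first has a random intensity, so that no scale of weights is safe. The second adds many small fluctuations, which penalize a weighting that concentrates on a few features.

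**Lemma 5** *Let $\epsilon>0$, $x=1+\epsilon$, $\Lambda=x/\epsilon$, $Q\ge3\Lambda^2$, and $\kappa\in(0,1/6]$. There are nonnegative random variables $Y_1,Y_2,\dots$ that are i.i.d. conditionally on two random parameters, with conditional mean $\mu_Y\in(0,\infty)$, and that have the following property. Every fixed probability vector $u$ with at most $\kappa^5Q/(3x^2)$ nonzero entries satisfies*
$$\Pr\Big[\sum_ju_jY_j\ge x\mu_Y\Big]\ge\frac{\ln\Lambda}{\ln Q}-6\kappa .$$

*Proof:* Define
$$q_0=\frac{\kappa^4}{3x^2},\qquad q_1=Qq_0,\qquad K=\kappa^{-2},\qquad a_q=\frac{\kappa^3}{\epsilon\sqrt{qq_1}}\quad(q_0\le q\le q_1).$$
The quantity $B=qKa_q^2=3\Lambda^2/Q$ does not depend on $q$, and $B\le1$.

Draw $\ln q$ uniformly from $[\ln q_0,\ln q_1]$, and draw an independent exponential $\tau$ of mean one. With independent unit-rate Poisson processes $N_j$ and $N_j'$, set
$$Y_j=N_j(\tau/q)+a_qN_j'(K\tau),\qquad\mu_Y=\tau(1/q+Ka_q).$$

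Fix $u$, and let $s\le\kappa q_1$ be its number of nonzero entries. Given $q$, the sum $\sum_ju_jY_j$ is a compound Poisson process evaluated at time $\tau$. Apply Lemma 4 with $c=x(1/q+Ka_q)$. The exponent is
$$\psi_q(\lambda)=\frac{\phi(\lambda)}q+K\phi(a_q\lambda),$$
where
$$\phi(\lambda)=x\lambda-\sum_j(1-e^{-\lambda u_j})=\epsilon\lambda+\sum_jg(\lambda u_j).$$
Let $\theta_q$ solve $\psi_q(\theta_q)=1$. Then
$$\Pr\Big[\sum_ju_jY_j\ge x\mu_Y\ \Big|\ q\Big]=1-\frac1{\theta_q\psi_q'(\theta_q)}. \tag{10}$$
We show that the right side is almost a logarithmic derivative, and then integrate it.

**Step 1: bounds on the root.** By convexity of $g$ and the inequality $s\le q_1$,
$$q_1\,g(\theta_q/q_1)\le s\,g(\theta_q/s)\le\sum_jg(\theta_qu_j)\le\phi(\theta_q)\le q\le q_1 .$$
Since $g(2)>1$, this forces $\theta_q/q_1\le2$. Then (7) gives $\theta_q\le2\sqrt{qq_1}$, and hence
$$K\epsilon a_q\theta_q\le2\kappa. \tag{11}$$
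Put $z_j=a_q\theta_qu_j$. From $K\phi(a_q\theta_q)\le1$ we get $\sum_jg(z_j)\le\kappa^2<g(1)$. So every $z_j$ is at most one, and
$$g(z_j)\ge z_j^2/3,\qquad\sum_jz_j^2\le3\kappa^2. \tag{12}$$

**Step 2: differentiation in $q$.** Let
$$\Delta_q=K\Big[\phi(a_q\theta_q)-\tfrac12a_q\theta_q\,\phi'(a_q\theta_q)\Big].$$
By (8), (11), and (12),
$$0\le\Delta_q\le\tfrac12K\epsilon a_q\theta_q+\frac K{12}\sum_jz_j^3\le\kappa+\frac{3^{3/2}}{12}\kappa\le\frac32\kappa .$$
Since $a_q$ is proportional to $q^{-1/2}$, the partial derivative $q\,\partial_q\psi_q(\lambda)$ equals $-1+\Delta_q$ at $\lambda=\theta_q$. The implicit function theorem gives
$$\theta_q\psi_q'(\theta_q)\,\frac{d\ln\theta_q}{d\ln q}=1-\Delta_q .$$
Also $1/(\theta_q\psi_q'(\theta_q))\le1$, because it is a probability. So the right side of (10) is at least $\frac{d\ln(q/\theta_q)}{d\ln q}-\frac32\kappa$. Averaging over $\ln q$ yields
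$$\Pr\Big[\sum_ju_jY_j\ge x\mu_Y\Big]\ge\frac1{\ln Q}\,\ln\frac{q_1/\theta_{q_1}}{q_0/\theta_{q_0}}-\frac32\kappa. \tag{13}$$

**Step 3: the endpoints.** Let $S=\sum_ju_j^2$, and recall that $q=\phi(\theta_q)+qK\phi(a_q\theta_q)$. At $q_0$, the upper bound in (7), together with (11) and $B\le1$, gives
$$(1-2\kappa)q_0\le\epsilon\theta_{q_0}+S\theta_{q_0}^2 .$$
At $q_1$, the bound $\phi(\lambda)\ge x\lambda-s$, together with (12), gives
$$(1+\kappa)q_1\ge x\theta_{q_1}+\tfrac13BS\theta_{q_1}^2 .$$
Set
$$y_0=\frac{\epsilon\theta_{q_0}}{(1-2\kappa)q_0},\qquad y_1=\frac{x\theta_{q_1}}{(1+\kappa)q_1},\qquad\sigma=\frac{Sq_0}{\epsilon^2}=\frac{BSq_1}{3x^2}.$$
The two endpoint inequalities imply $y_1+\sigma y_1^2\le1\le y_0+\sigma y_0^2$. Hence $y_1\le y_0$, whatever the value of $S$. Equivalently,
$$\frac{q_1/\theta_{q_1}}{q_0/\theta_{q_0}}\ge\Lambda\,\frac{1-2\kappa}{1+\kappa}\ge\Lambda e^{-4\kappa}.$$
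Substituting into (13) and using $\ln Q>1$ proves the lemma. $\diamond$

### 5.4 The proof of eqn. (1) of Theorem 2

Assume property 1. Set $x=1+\epsilon$, $Q=e^{L-1}$, and $\kappa=\delta/(8L)$. The hypothesis $\Lambda^{1/\delta-2}>9$ gives $L>2$, $\kappa<1/6$, and $Q>3\Lambda^2$. Moreover,
$$\frac{\ln\Lambda}{\ln Q}=\frac{\delta L}{L-1}>\delta+8\kappa .$$
It suffices to prove that $r\ge(k-1)\kappa^6Q/(6x^2)$, since this implies (1).

Suppose otherwise. By continuity there is $\epsilon'>\epsilon$ such that, with $x'=1+\epsilon'$ and $\Lambda'=1+1/\epsilon'<\Lambda$,
$$\frac{2r}{(k-1)\kappa}<\frac{\kappa^5Q}{3x'^2},\qquad\frac{\ln\Lambda'}{\ln Q}>\delta+8\kappa. \tag{14}$$
Take the variables $Y_j$ of Lemma 5 for the parameters $\epsilon',Q,\kappa$, and fix $\beta^2\in(\gamma x,\gamma x')$. By the law of large numbers, applied conditionally, we can choose $D$ so large that $\bar Y=\frac1{2D}\sum_{j\le2D}Y_j$ satisfies
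$$0<\bar Y\le\frac{\gamma x'}{\beta^2}\,\mu_Y \tag{15}$$
with probability at least $1-\kappa$.

**The random instance.** Use (4) with $m=1$, so that there are $k+1$ points. Divide $d=2kD$ features into $k$ blocks of $D$ pairs each, and let $v_b$ be the normalized indicator of block $b$. Choose $b<b'$ uniformly among the pairs in $\{1,\dots,k-1\}$, independently of the $Y_j$.

Number the $2D$ feature pairs in blocks $b$ and $b'$. On pair $j$, give $t_1$ the entries
$$\sqrt{\frac{Y_j}{4D\bar Y}}\;(1,-1),$$
and set its other entries to zero. (If $\bar Y=0$, use $Y_j=\bar Y=1$ in this definition.) Then $t_1$ is a unit vector orthogonal to $v_1,\dots,v_k$. By Lemma 3(1), the rule receives the same input for all these matrices. So $w$ is independent of $b$, $b'$, $\mu_Y$, and the $Y_j$.

**The failure probability.** The expected number of selected features in blocks $b$ and $b'$ is at most $2r/(k-1)$. By Markov's inequality, this number is at most $2r/((k-1)\kappa)$, except with probability $\kappa$. Condition on values of $w,b,b'$ for which this bound holds.

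Let $\omega_j$ be the total weight on pair $j$, and let $\Omega=\sum_j\omega_j$. If $\Omega=0$, then (5) holds, as both sides vanish. Otherwise $u=\omega/\Omega$ is a probability vector, and Lemma 5 applies to it by (14). We have
$$\frac{\beta^2}2\|v_b-v_{b'}\|_w^2=\frac{\Omega}{4D}\,\beta^2,\qquad\gamma\|t_1\|_w^2=\frac\Omega{4D}\cdot\frac{\gamma\sum_ju_jY_j}{\bar Y}.$$
Thus (5) holds whenever (15) holds and $\sum_ju_jY_j\ge x'\mu_Y$. This has conditional probability at least $\ln\Lambda'/\ln Q-7\kappa$.

Since $\beta^2>(1+\epsilon)\gamma$, Lemma 3(2) shows that the rule fails to be $(\gamma,(1+\epsilon)\gamma)$-accurate with overall probability at least $\ln\Lambda'/\ln Q-8\kappa>\delta$. Some fixed matrix therefore has failure probability greater than $\delta$, a contradiction.

Finally, assume property 2. For each $\gamma$, it gives property 1 with $\epsilon+1/\gamma$ in place of $\epsilon$. The strict hypothesis on $\Lambda$ continues to hold for large $\gamma$, and the right side of (1) is continuous in $\epsilon$. Letting $\gamma\to\infty$ proves (1). $\diamond$

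## 6 Numerical consequences

Table 1 evaluates our formulas at four confidence levels. It involves no experiments.

| Success probability | $0.36$ | $0.5$ | $0.9$ | $0.99$ |
|---|---|---|---|---|
| Limiting factor of Algorithm 1 ($\gamma=1$, $r\to\infty$) | $2$ | $2.44$ | $10.49$ | $100.50$ |
| Residual-oblivious budget for $1+(1+\epsilon)\gamma$, all $\gamma$ | $\tilde O(k/\epsilon^2)$ | $\tilde O(k/\epsilon^2)$ | $\tilde\Theta(k/\epsilon^{10})$ | $\tilde\Theta(k/\epsilon^{100})$ |

Table 1: Worst-case values for $k\ge3$ and small $\epsilon$.

Our lower bounds do not cover $k=2$, and Theorem 2 does not cover $\delta\ge1/2$. If the factor $1+(1+\epsilon)\gamma$ is required for only one fixed $\gamma$, the optimal budget is still exponential in $1/\delta$. For $\epsilon\le1$, our results place the base between $1+1/(\epsilon+1/\gamma)$ and $1+1/\epsilon$, and its exact value remains open.
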